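# Long steps in an iteration for common solutions of monotone inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Takahashi, Takahashi and Toyoda for finding a fixed point of a mapping $S$ that is also a zero of $A+B$, where $A$ is $\kappa$-inverse strongly monotone and $B$ is maximal monotone. Wang proved its strong convergence for step sizes in a compact subinterval of $(0,2\kappa)$. We replace this restriction by the condition $N<1$, where $N$ is the asymptotic best constant in a weighted Hardy inequality built from the step sizes and the relaxation parameters. The steps may then exceed $2\kappa$ infinitely often and may even be unbounded. The mapping $S$ need only be quasi-nonexpansive, with $I-S$ demiclosed at zero. For this class of mappings and bounded steps, the threshold $1$ cannot be raised. For nonexpansive $S$, the same is shown when the relaxation is constant and the steps have period two.

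*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 26D15.

*Key words and phrases.* Monotone inclusion, inverse strongly monotone mapping, quasi-nonexpansive mapping, long steps, Hardy inequality.

## 1. Introduction

Variational inequalities and many optimization problems can be written as an inclusion $0\in(A+B)x$, and additional constraints can often be expressed by a fixed point equation. This leads to the problem of finding

$$\hat x\in\Omega:=\mathrm{Fix}(S)\cap(A+B)^{-1}(0). \tag{1.1}$$

Here $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $A:C\to H$ is $\kappa$-inverse strongly monotone, $B:H\rightrightarrows H$ is maximal monotone with domain in $C$, and $S:C\to C$.

For nonexpansive $S$, Takahashi, Takahashi and Toyoda [12] introduced the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big[\alpha_nu+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n)\big], \tag{1.2}$$

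where $u,x_0\in C$ and $J_r=(I+rB)^{-1}$. Wang [13, Theorem 3.1] removed their assumption $|r_{n+1}-r_n|\to0$. He proved that $x_n\to P_\Omega u$ whenever $\Omega\ne\emptyset$ and

$$\alpha_n\to0,\quad \sum_n\alpha_n=\infty,\quad 0<c\le\beta_n\le d<1,\quad 0<a\le r_n\le b<2\kappa. \tag{1.3}$$

Related schemes have been studied for quasi-nonexpansive mappings (see, e.g., [4]). Recently Sulaver [11] found how fast the resolvent parameter may tend to zero in a viscosity scheme of similar form.

Our concern is the upper bound $2\kappa$, which can be passed in two known situations. When $S=I$, the relaxed forward-backward method converges weakly for steps below $4\kappa$ [2, 5]. When $A$ is the gradient of a convex function and $S$ is absent, occasional long steps are admissible and even accelerate descent methods [1, 3, 7]. Neither result applies to (1.2). Indeed, take $H=\mathbb R$, $A=I/\kappa$, $B=0$, $S=-I$ and $u=0$. Then every constant step $r>2\kappa$ makes (1.2) diverge, whatever constant relaxation is used. We know of no convergence theorem for (1.2), with general $A$ and $S$, that allows $\limsup_n r_n>2\kappa$.

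The purpose of this note is to prove such a theorem and to locate the limit of what is possible. Throughout, $\beta_n\in(0,1)$, $r_n>0$, and

$$\lambda_n=1-\beta_n,\qquad q_n=1-r_n/\kappa .$$

For a real sequence $v=(v_n)_{n\ge0}$, define its moving average $z=Lv$ by

$$z_0=0,\qquad z_{n+1}=\beta_nz_n+\lambda_nv_n .$$

Let $N_l\in[0,\infty]$ be the least constant for which the weighted Hardy inequality

$$\sum_n\lambda_nq_n^2(Lv)_n^2\le N_l^2\sum_n\lambda_nv_n^2 \tag{1.4}$$

holds for all finitely supported $v$ that vanish for $n<l$. The sequence $(N_l)$ is nonincreasing, and we put $N=\lim_lN_l$.

We show that (1.2) converges strongly if $N<1$, $\alpha_n/\beta_n\to0$ and $\sum\lambda_n\alpha_n=\infty$ (Theorem 3.1). These conditions follow from (1.3), but they are much weaker. For example, a periodic sequence of steps is admissible for all constant $\beta$ close to $1$ as soon as, over one period,

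$$\sum r_i^2<2\kappa\sum r_i .$$

Section 4 contains converses. If the steps are bounded, $\sum\beta_n\lambda_n=\infty$ and $N>1$, then the iteration diverges for some continuous quasi-nonexpansive $S$ and some admissible $(\alpha_n)$. If the displayed inequality is strictly reversed, then for every constant $\beta$ convergence fails for some nonexpansive $S$.

The distance to a solution need not decrease in a long step, even when $\alpha_n=0$. We therefore correct it by a storage function in the sense of Willems [14]. Control-theoretic tools of this kind were used for optimization algorithms in [10].

## 2. Preliminaries and notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection $P_Ku$ onto a nonempty closed convex set $K$ satisfies

$$\langle u-P_Ku,\,w-P_Ku\rangle\le0\quad\forall w\in K. \tag{2.1}$$

For $z,v\in H$ we have

$$\|\beta_nz+\lambda_nv\|^2-\|z\|^2=\lambda_n\big(\|v\|^2-\|z\|^2-\beta_n\|v-z\|^2\big). \tag{2.2}$$

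The mapping $A$ is *$\kappa$-inverse strongly monotone* ($\kappa$-ism) if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y\in C$. Then $\kappa A$ and $I-\kappa A$ are nonexpansive.

A mapping $S$ with a fixed point is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Fix}(S)$. In this case $\mathrm{Fix}(S)$ is closed and convex. We call $I-S$ *demiclosed at zero* if $w_n\rightharpoonup w$ and $w_n-Sw_n\to0$ imply $Sw=w$.

**Lemma 2.1** (Demiclosedness principle [6]). *If $T:C\to H$ is nonexpansive, then $I-T$ is demiclosed at zero.*

For $r>0$ put $T_r=J_r(I-rA):C\to C$. Then $\mathrm{Fix}(T_r)=(A+B)^{-1}(0)$, and $T_\kappa$ is nonexpansive. The following standard estimates are versions of [13, Lemmas 2.3 and 2.4]. We include the proofs because $r$ is unrestricted here.

**Lemma 2.2.** *Let $x\in C$, $p\in(A+B)^{-1}(0)$ and $r>0$. Put $q=1-r/\kappa$ and $a=\kappa(Ax-Ap)$. Then*

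(i) $\|T_rx-p\|^2\le\|x-p\|^2-(1-q^2)\|a\|^2-\|x-T_rx-(1-q)a\|^2$;

(ii) $\min\{r/\kappa,1\}\,\|x-T_\kappa x\|\le\|x-T_rx\|$.

*Proof.* Since $J_r$ is firmly nonexpansive and $T_rp=p$,

$$\|T_rx-p\|^2\le\|x-p-(1-q)a\|^2-\|x-T_rx-(1-q)a\|^2 .$$

Expanding the first square and using $\langle x-p,a\rangle\ge\|a\|^2$ and $1-q>0$, we get (i).

For (ii), let $e_r=x-T_rx$, so that $e_r/r-Ax\in BT_rx$. As $B$ is monotone, $\langle e_r-e_\kappa,\,e_r-(r/\kappa)e_\kappa\rangle\le0$. By the Cauchy–Schwarz inequality,

$$\big(\|e_r\|-\|e_\kappa\|\big)\big(\|e_r\|-(r/\kappa)\|e_\kappa\|\big)\le0 .$$

Thus $\|e_r\|$ lies between $\|e_\kappa\|$ and $(r/\kappa)\|e_\kappa\|$. □

We turn to the constant $N$. Let $\beta_{k,n}=\prod_{k<j<n}\beta_j$. Then $(Lv)_n=\sum_{k<n}\lambda_k\beta_{k,n}v_k$. By telescoping,

$$\sum_{k<n}\lambda_k\beta_{k,n}\le1,\qquad \sum_{n>k}\lambda_n\beta_{k,n}\le1. \tag{2.3}$$

The Cauchy–Schwarz inequality therefore gives

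$$(Lv)_n^2\le\sum_{k<n}\lambda_k\beta_{k,n}v_k^2,\qquad \sum_{n<M}\lambda_n(Lv)_n^2\le\sum_{n<M}\lambda_nv_n^2\quad(M\ge0). \tag{2.4}$$

**Lemma 2.3.** (i) *We always have*

$$N^2\le\limsup_{k\to\infty}\sum_{n>k}\lambda_n\beta_{k,n}q_n^2\le\limsup_{n\to\infty}q_n^2 .$$

(ii) *If $\beta_n\equiv\beta$ and $(r_n)$ has period $m$, then*

$$N^2=\max_z\frac{\sum_{i=0}^{m-1}q_i^2z_i^2}{\sum_{i=0}^{m-1}v_i^2},\qquad v_i=\frac{z_{i+1}-\beta z_i}{1-\beta},$$

*where $z$ runs over the nonzero $m$-periodic real sequences. Moreover,*

$$\sum_{i=0}^{m-1}v_i^2=\sum_{i=0}^{m-1}z_i^2+\frac{\beta}{(1-\beta)^2}\sum_{i=0}^{m-1}(z_{i+1}-z_i)^2. \tag{2.5}$$

*Proof.* (i) Multiply the first inequality of (2.4) by $\lambda_nq_n^2$, sum over $n$, and interchange the sums. Then use (2.3).

(ii) Summing (2.2) over a period gives (2.5). Now let $v$ be finitely supported and $z=Lv$, with both extended by zero to negative indices. Then $z$ is square summable, and (2.5) holds with the sums taken over all integers.

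Put $Z_i=(\sum_{n\equiv i\ (\mathrm{mod}\ m)}z_n^2)^{1/2}$. By the triangle inequality in $\ell^2$,

$$(Z_{i+1}-Z_i)^2\le\sum_{n\equiv i\ (\mathrm{mod}\ m)}(z_{n+1}-z_n)^2 .$$

Replacing $z$ by the periodic sequence $Z$ thus preserves the numerator and does not increase the denominator. This proves "$\le$".

Conversely, keep $j$ consecutive periods of a periodic $z$, starting after the index $l$, and set the other terms to zero. The result is $Lv'$, where $v'$ is finitely supported and differs from the corresponding truncation of $v$ in at most two terms, which are bounded independently of $j$. Letting $j\to\infty$ proves "$\ge$". □

The next lemma converts (1.4) into a one-step inequality. The construction is that of the available storage in [14].

**Lemma 2.4.** *Suppose that $\sum\lambda_n=\infty$ and $N<\mu<1$. Then there are $n_0$ and numbers $h_n\in[0,6]$ such that, for all $n\ge n_0$ and $z,v\in H$,*

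$$h_{n+1}\|\beta_nz+\lambda_nv\|^2-h_n\|z\|^2\le\lambda_n\big(\mu\|v\|^2-\mu^{-1}q_n^2\|z\|^2\big). \tag{2.6}$$

*Proof.* Choose $l$ with $N_l\le\mu$. For $n\ge l$ and $\zeta\in\mathbb R$, let

$$\Psi_n(\zeta)=\sup\sum_{k=n}^{M-1}\lambda_k\big(\mu^{-1}q_k^2z_k^2-\mu v_k^2\big).$$

The supremum is over all $M\ge n$ and all real $v_n,\dots,v_{M-1}$, with $z_n=\zeta$ and $z_{k+1}=\beta_kz_k+\lambda_kv_k$. The empty sum shows that $\Psi_n\ge0$, and (1.4) shows that $\Psi_n(0)=0$. Put $h_n=\Psi_n(1)$.

For all large $n$ there is $j\in[l,n)$ with $1\le\sum_{k=j}^{n-1}\lambda_k\le2$. Let $v_k=0$ for $k<j$, and let

$$v_k=\Big(1-\prod_{i=j}^{n-1}\beta_i\Big)^{-1}\le(1-e^{-1})^{-1}\qquad(j\le k<n).$$

Then $(Lv)_n=1$. Continue $v$ by arbitrary $v_n,\dots,v_{M-1}$ and then by zeros. Inequality (1.4) gives

$$\sum_{k=n}^{M-1}\lambda_k\big(\mu^{-1}q_k^2(Lv)_k^2-\mu v_k^2\big)\le\mu\sum_{k=j}^{n-1}\lambda_kv_k^2\le2(1-e^{-1})^{-2}<6 .$$

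Hence $h_n\le6$, and $\Psi_n(\zeta)=h_n\zeta^2$ by homogeneity.

Separating the first term in the definition of $\Psi_n$, we obtain for real $z,v$

$$\Psi_n(z)\ge\lambda_n(\mu^{-1}q_n^2z^2-\mu v^2)+\Psi_{n+1}(\beta_nz+\lambda_nv).$$

This is (2.6) for scalars. For vectors, apply it to each coordinate in an orthonormal basis of $\mathrm{span}\{z,v\}$ and add. □

**Lemma 2.5** (Xu [15]). *Let $U_n\ge0$ satisfy $U_{n+1}\le(1-t_n)U_n+t_nb_n$ for all large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup_nb_n\le0$. Then $U_n\to0$.*

## 3. Strong convergence

Let $A$ and $B$ be as in (1.1), and let $u,x_0\in C$ and $\alpha_n\in[0,1]$. We write (1.2) as

$$y_n=\alpha_nu+(1-\alpha_n)T_{r_n}x_n,\qquad x_{n+1}=\beta_nx_n+\lambda_nSy_n. \tag{3.1}$$

**Theorem 3.1.** *Let $S:C\to C$ be quasi-nonexpansive with $I-S$ demiclosed at zero, and let $\Omega\neq\emptyset$. Assume that*

(i) $\lim_n\alpha_n/\beta_n=0$ *and* $\sum_n(1-\beta_n)\alpha_n=\infty$;

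(ii) $N<1$.

*Then the sequence $(x_n)$ defined by* (3.1) *converges strongly to $\hat x=P_\Omega u$.*

*Proof.* By (i), $\alpha_n\to0$ and $\sum\lambda_n=\infty$. Fix $\mu\in(N,1)$, put $\delta=1-\mu$, and take $(h_n)$ from Lemma 2.4. We consider only those $n$ that are so large that (2.6) holds and $\alpha_n\le\delta/2$. Set

$$s_n=\|x_n-\hat x\|^2,\qquad d_n=\|x_n-T_{r_n}x_n\|,\qquad e_n=\|Sy_n-x_n\|,$$

$$a_n=\kappa(Ax_n-A\hat x),\qquad g_n=\tfrac12(x_n-T_\kappa x_n).$$

Both $a_n$ and $g_n$ are images of $x_n$ under nonexpansive mappings that vanish at $\hat x$. So, if $(f_n)$ denotes either sequence, then

$$\|f_n\|^2\le s_n,\qquad\|f_{n+1}-f_n\|\le\|x_{n+1}-x_n\|=\lambda_ne_n .$$

STEP 1. *An estimate for $(f_n)$.* Let $v=f_n+(f_{n+1}-f_n)/\lambda_n$. Then $f_{n+1}=\beta_nf_n+\lambda_nv$ and $\|v-f_n\|\le e_n$. Take $z=f_n$, and subtract $\mu$ times (2.2) from (2.6). The terms in $\|v\|^2$ cancel. Since $\mu^{-1}\ge1+\delta$, we obtain

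$$\begin{aligned}&(h_{n+1}-\mu)\|f_{n+1}\|^2-(h_n-\mu)\|f_n\|^2\\&\qquad\le\lambda_n\big[(\mu-\mu^{-1}q_n^2)\|f_n\|^2+\mu\beta_ne_n^2\big]\\&\qquad\le\lambda_n\big[(1-q_n^2)\|f_n\|^2-\delta(1+q_n^2)\|f_n\|^2+\mu\beta_ne_n^2\big].\end{aligned} \tag{3.2}$$

STEP 2. *Compensation of the long steps.* By (2.2) and the quasi-nonexpansiveness of $S$,

$$s_{n+1}-s_n\le\lambda_n\big(\|y_n-\hat x\|^2-s_n-\beta_ne_n^2\big).$$

Put $b_n=x_n-T_{r_n}x_n-(1-q_n)a_n$ and $p_n=2\langle u-\hat x,y_n-\hat x\rangle$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and Lemma 2.2(i) give

$$\begin{aligned}\|y_n-\hat x\|^2&\le(1-\alpha_n)\|T_{r_n}x_n-\hat x\|^2+\alpha_np_n\\&\le(1-\alpha_n)\big[s_n-(1-q_n^2)\|a_n\|^2-\|b_n\|^2\big]+\alpha_np_n .\end{aligned}$$

Let $V_n=s_n+(h_n-\mu)\|a_n\|^2$. Adding (3.2) with $f_n=a_n$, we find

$$\begin{aligned}V_{n+1}-V_n\le\lambda_n\big[&\alpha_n(p_n-s_n)+\alpha_n(1-q_n^2)\|a_n\|^2-\delta(1+q_n^2)\|a_n\|^2\\&-(1-\alpha_n)\|b_n\|^2-\delta\beta_ne_n^2\big].\end{aligned}$$

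Now $\alpha_n\le\delta/2\le1/2$, and $d_n^2\le2\|b_n\|^2+4(1+q_n^2)\|a_n\|^2$. Hence

$$V_{n+1}-V_n\le\lambda_n\Big[\alpha_n(p_n-s_n)-\frac\delta8d_n^2-\delta\beta_ne_n^2\Big]. \tag{3.3}$$

STEP 3. *Compensation of the short steps.* When $r_n$ is small, $d_n$ does not control $g_n$. Let $\theta_n=\min\{r_n/\kappa,1\}$. Then

$$1-q_n^2\le2\theta_n\le\frac\delta2+\frac{2\theta_n^2}{\delta},$$

and $\theta_n\|g_n\|\le d_n/2$ by Lemma 2.2(ii). For $W_n=(h_n-\mu)\|g_n\|^2$, inequality (3.2) therefore yields

$$W_{n+1}-W_n\le\lambda_n\Big[-\frac\delta2\|g_n\|^2+\frac{d_n^2}{2\delta}+\beta_ne_n^2\Big]. \tag{3.4}$$

Define

$$U_n=V_n+\frac{\delta^2}8W_n,\qquad D_n=d_n^2+\beta_ne_n^2+\|g_n\|^2,\qquad\sigma=\frac{\delta^3}{16}.$$

Since $0\le h_n\le6$ and $\|a_n\|^2,\|g_n\|^2\le s_n$, we have

$$\frac\delta2s_n\le U_n\le8s_n. \tag{3.5}$$

Combining (3.3) and (3.4) gives the main estimate

$$U_{n+1}\le U_n+\lambda_n\big[\alpha_n(p_n-s_n)-\sigma D_n\big]. \tag{3.6}$$

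STEP 4. *Conclusion.* We absorb $D_n$ into the error term, a device also used in [11, Lemma 2.2]. Put

$$\Phi_n=p_n-\frac{s_n}2-\frac{\sigma D_n}{\alpha_n}\quad\text{if }\alpha_n>0,\qquad\Phi_n=0\quad\text{if }\alpha_n=0 .$$

By (3.5) and (3.6),

$$U_{n+1}\le\Big(1-\frac{\lambda_n\alpha_n}{16}\Big)U_n+\lambda_n\alpha_n\Phi_n .$$

In view of Lemma 2.5 and (3.5), it remains to show that $\limsup_n\Phi_n\le0$.

Suppose that $\Phi_n\ge\varepsilon>0$ along a subsequence, and restrict $n$ to it. With $K=\|u-\hat x\|$ we have $\|y_n-\hat x\|\le K+\sqrt{s_n}+d_n$. Therefore

$$\frac{s_n}2+\sigma\frac{D_n}{\alpha_n}\le p_n\le2K\Big(K+\sqrt{s_n}+\sqrt{D_n/\alpha_n}\Big).$$

It follows that $s_n$ and $D_n/\alpha_n$ are bounded along the subsequence. Thus $d_n\to0$, $g_n\to0$ and $e_n^2=O(\alpha_n/\beta_n)\to0$. Also

$$\|y_n-x_n\|\le\alpha_n\|u-x_n\|+d_n\to0,$$

and so $y_n-Sy_n\to0$.

Passing to a further subsequence, we may assume that $x_n$ and $y_n$ converge weakly to some $w\in C$. Then $Sw=w$ by the hypothesis on $S$, and $T_\kappa w=w$ by Lemma 2.1. Hence $w\in\Omega$, and (2.1) gives

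$$\varepsilon\le\lim p_n=2\langle u-\hat x,w-\hat x\rangle\le0,$$

a contradiction. □

**Remark 3.2.** Under (1.3), condition (i) holds, and $N\le\max\{|1-a/\kappa|,|1-b/\kappa|\}<1$ by Lemma 2.3(i). With Lemma 2.1, this shows that Theorem 3.1 contains [13, Theorem 3.1]. For general, possibly aperiodic, parameters, Lemma 2.3(i) gives a simple test for (ii). Instead of each number $(1-r_n/\kappa)^2$, only a weighted average of these numbers has to stay uniformly below $1$.

**Corollary 3.3.** *Let $A,B,S$ be as in Theorem 3.1, with $\Omega\ne\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\equiv\beta\in(0,1)$, and that $(r_n)$ has period $m$. Then $x_n\to P_\Omega u$ in each of the following cases.*

(a) *$\sum_{i=0}^{m-1}r_i^2<2\kappa\sum_{i=0}^{m-1}r_i$ and $\beta>\beta^*$, where $\beta^*<1$ depends only on the ratios $r_i/\kappa$.*

(b) *$r_1=\dots=r_{m-1}=\kappa$ and*

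$$0<r_0<\kappa\left(1+\sqrt{\frac{(1+\beta)(1-\beta^m)}{(1-\beta)(1+\beta^m)}}\right). \tag{3.7}$$

*For the steps in* (b), *condition* (3.7) *is equivalent to $N<1$.*

*Proof.* (a) The inequality on the steps says that $\bar q:=m^{-1}\sum_iq_i^2<1$. It suffices to show that $N^2\to\bar q$ as $\beta\to1$. This is trivial if $\bar q=0$, so let $\bar q>0$.

Constant sequences in Lemma 2.3(ii) give $N^2\ge\bar q$. Normalize a maximizer by $\sum_iz_i^2=m$. Since $N^2\ge\bar q$, the right side of (2.5) stays bounded as $\beta\to1$. Hence $z_{i+1}-z_i\to0$ and $z_i^2\to1$. Therefore $N^2\le m^{-1}\sum_iq_i^2z_i^2\to\bar q$.

(b) In Lemma 2.3(ii), $v$ runs over all nonzero $m$-periodic sequences, and

$$z_0=\frac{1-\beta}{1-\beta^m}\sum_{i=0}^{m-1}\beta^{m-1-i}v_i .$$

Only $q_0$ can be nonzero, so the Cauchy–Schwarz inequality and its equality case give

$$N^2=q_0^2\,\frac{(1-\beta)(1+\beta^m)}{(1+\beta)(1-\beta^m)} .$$

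The fraction is at most $1$, and $q_0<1$. Thus $N<1$ is equivalent to (3.7). □

For $m\ge2$, the bound (3.7) exceeds $2\kappa$ for every $\beta\in(0,1)$, and it tends to $(1+\sqrt m)\kappa$ as $\beta\to1$. It allows $r_0=2.34\kappa$ when $\beta=1/2$ and $m=2$. It allows $r_0=4.85\kappa$ when $\beta=0.9$ and $m=20$.

**Example 3.4** (Unbounded steps). Let $\alpha_n=\lambda_n=(n+2)^{-1/2}$. Put $r_n=\kappa(1+\sqrt j/2)$ if $n+2=j^2$ for a positive integer $j$, and $r_n=\kappa$ otherwise. Condition (i) holds.

We have $\lambda_nq_n^2=1/4$ at the long steps and $q_n=0$ elsewhere. The product of the $\beta_n$ over $j^2\le n+2<(j+1)^2$ is at most $e^{-1}$. By Lemma 2.3(i), $N^2\le\frac14(1-e^{-1})^{-1}<1$. So Theorem 3.1 applies, although $\limsup_n r_n=\infty$.

## 4. Sharpness

In the counterexamples below,

$$H=C=\mathbb R^2,\qquad A(t,z)=(0,z/\kappa),\qquad B=0. \tag{4.1}$$

Thus $A$ is $\kappa$-ism, $(A+B)^{-1}(0)=\mathbb R\times\{0\}$, and $T_{r_n}(t,z)=(t,q_nz)$. Note that condition (i) of Theorem 3.1 forces $\sum\beta_n\lambda_n=\infty$.

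**Theorem 4.1.** *Suppose that $(r_n)$ is bounded, $\sum\beta_n\lambda_n=\infty$ and $N>1$. Then there are a continuous quasi-nonexpansive $S:\mathbb R^2\to\mathbb R^2$ with $\mathrm{Fix}(S)=\{0\}$, a sequence $(\alpha_n)$ satisfying condition* (i) *of Theorem 3.1, and a point $x_0$ such that the iteration* (3.1), *with the data* (4.1) *and $u=0$, satisfies $\|x_n\|\to\infty$.*

*Proof.* We construct the orbit first and then the mapping. Let $Q=\sup_n|q_n|$. Fix $\nu\in(1,N^2)$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\nu\ge1+3\varepsilon$.

STEP 1. *The second coordinate.* Since $N_l^2>\nu$ for all $l$, we can split the nonnegative integers into consecutive finite intervals $I_0,I_1,\dots$ such that $\sum_{n\in I_j}\beta_n\lambda_n\ge1$ and

$$\Lambda_j:=\max\Big\{\sum_{n\in I_j}\lambda_nq_n^2(Lv)_n^2:\ \operatorname{supp}v\subset I_j,\ \sum_n\lambda_nv_n^2=1\Big\}\ge\nu .$$

The kernel of $L$ is nonnegative, so there is a maximizer $v^j\ge0$. By (2.4), $0\le Lv^j\le1$. The Lagrange condition and (2.3) give

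$$\Lambda_jv^j_k=\sum_{n\in I_j,\,n>k}\lambda_n\beta_{k,n}q_n^2(Lv^j)_n\le Q^2\qquad(k\in I_j).$$

Put $v=\sum_jv^j$ and $z=Lv$. Then $0\le v_n,z_n\le Q^2$ and $z\ge Lv^j$. Consequently,

$$\sum_{n\in I_j}\lambda_nv_n^2=1,\qquad\sum_{n\in I_j}\lambda_nq_n^2z_n^2\ge\nu. \tag{4.2}$$

STEP 2. *The first coordinate.* For $n\in I_j$ let $\omega_n=\varepsilon\beta_n/\sum_{k\in I_j}\beta_k\lambda_k$. Then $0<\omega_n\le\beta_n$ and $\sum_{n\in I_j}\lambda_n\omega_n=\varepsilon$. Set

$$c_n=(1-\varepsilon)q_n^2z_n^2-(1+\varepsilon)v_n^2-\omega_n,\qquad E_n=q_n^2z_n^2+2v_n^2+\omega_n .$$

We have $|c_n|\le E_n\le K:=\sup_kE_k<\infty$. Define $t_n>0$ by

$$t_0^2=3+2K/\varepsilon,\qquad t_{n+1}^2=t_n^2+\lambda_nc_n .$$

By (4.2), the sum of $\lambda_nc_n$ over $I_j$ is at least $\varepsilon$, and its partial sums are at least $-3$. Using (2.4) for the upper bound, we see that $t_n$ is well defined and

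$$2K/\varepsilon+\varepsilon j\le t_n^2\le t_0^2+Q^2(j+1)\qquad(n\in I_j). \tag{4.3}$$

Define $\tau_n$ by $t_{n+1}=\beta_nt_n+\lambda_n\tau_n$. Then $|\tau_n-t_n|=|c_n|/(t_n+t_{n+1})\le E_n/t_n$. Hence (2.2) and (4.3) yield

$$\tau_n^2=t_n^2+c_n+\beta_n(\tau_n-t_n)^2\le t_n^2+c_n+\frac\varepsilon2E_n .$$

For $w_n=(\tau_n,v_n)$ and $\xi_n=(t_n,q_nz_n)$, this implies

$$\|w_n\|^2\le\|\xi_n\|^2-\omega_n/2. \tag{4.4}$$

STEP 3. *The weights and the mapping.* Choose successively

$$\alpha_n\in\Big[\frac{\omega_n}{16\|\xi_n\|^2},\ \frac{\omega_n}{8\|\xi_n\|^2}\Big]\subset(0,1)$$

so that the points $y_n=(1-\alpha_n)\xi_n$ are pairwise distinct. By (4.3), $\alpha_n/\beta_n\to0$, and $\sum_{n\in I_j}\lambda_n\alpha_n$ is at least a positive constant times $1/(j+1)$. So condition (i) holds. Moreover $\|y_n\|\to\infty$, and by (4.4),

$$\|y_n\|^2\ge\|\xi_n\|^2-\omega_n/4>\|w_n\|^2 .$$

Choose pairwise disjoint closed discs centred at the points $y_n$, of radius at most $1$, such that $\|y\|>\|w_n\|$ on the $n$th disc. Let $\varphi_n:\mathbb R^2\to[0,1]$ be continuous and supported in the $n$th disc, with $\varphi_n(y_n)=1$. The discs form a locally finite family, so

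$$Sy=\sum_n\varphi_n(y)w_n$$

is continuous. It satisfies $S0=0$, $\|Sy\|<\|y\|$ for $y\ne0$, and $Sy_n=w_n$. Thus $S$ is quasi-nonexpansive with $\mathrm{Fix}(S)=\{0\}$. Starting from $x_0=(t_0,0)$, induction gives $x_n=(t_n,z_n)$, and $t_n\to\infty$ by (4.3). □

In finite dimensions, continuity of $S$ implies that $I-S$ is demiclosed. So this example satisfies every hypothesis of Theorem 3.1 except (ii). We obtain an exact description of the step sequences for which convergence survives small perturbations.

**Corollary 4.2.** *Let $\sum\beta_n\lambda_n=\infty$ and $0<\inf_nr_n\le\sup_nr_n<\infty$. The following are equivalent.*

(a) $N<1$.

(b) *There is $\varepsilon>0$ such that* (3.1) *converges strongly to $P_\Omega u$ whenever $(r_n)$ is replaced by a positive sequence $(r_n')$ with $\sup_n|r_n'-r_n|\le\varepsilon$, the sequence $(\alpha_n)$ satisfies* (i), *and $H,C,A,B,S,u,x_0$ are as in Theorem 3.1.*

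*Proof.* Let $N'$ be the constant associated with $(r_n')$. By the triangle inequality and (2.4), $N'\le N+\varepsilon/\kappa$. So (a) implies (b) by Theorem 3.1.

If $N\ge1$, take $r_n'=r_n+\eta(r_n-\kappa)$ with $\eta>0$ small. These steps are positive, bounded and uniformly close to $(r_n)$. Since $N'=(1+\eta)N>1$, Theorem 4.1 shows that (b) fails. □

Our last result stays within the class of nonexpansive mappings considered in [12, 13].

**Theorem 4.3.** *Let $\beta_n\equiv\beta\in(0,1)$, and let $(r_n)$ have period $m$. Suppose that*

(a) *$\sum_{i=0}^{m-1}r_i^2>2\kappa\sum_{i=0}^{m-1}r_i$, or*

(b) *$m=2$ and $N>1$.*

*Then there are a nonexpansive $S:\mathbb R^2\to\mathbb R^2$ with $S0=0$, points $u,x_0$, and $\bar\alpha>0$ with the following property. For the data* (4.1) *and every sequence $(\alpha_n)\subset[0,\bar\alpha]$, the iteration* (3.1) *does not converge to a point of $\Omega$.*

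*Proof.* Put $\lambda=1-\beta$. We first find $m$-periodic sequences $z,v$ with $z_{i+1}=\beta z_i+\lambda v_i$, and a number $\ell<1$, such that $\zeta_i=q_iz_i$ satisfies

$$\rho:=\frac1m\sum_{i=0}^{m-1}(\zeta_i^2-v_i^2)>0,\qquad|v_i-v_j|\le\ell|\zeta_i-\zeta_j|\quad\forall i,j. \tag{4.5}$$

In case (a), take $z_i=v_i=1$.

In case (b), the recursion means that

$$z_0=\frac{\beta v_0+v_1}{1+\beta},\qquad z_1=\frac{v_0+\beta v_1}{1+\beta}.$$

Take a maximizer in Lemma 2.3(ii), which we may choose with $v_0,v_1\ge0$. Then $\zeta_0^2+\zeta_1^2=N^2(v_0^2+v_1^2)$, so $\rho>0$. The Lagrange conditions are

$$N^2(1+\beta)v_0=\beta q_0^2z_0+q_1^2z_1,\qquad N^2(1+\beta)v_1=q_0^2z_0+\beta q_1^2z_1 .$$

Solving for $q_i^2z_i$ and multiplying by $z_i$, we get

$$(1-\beta^2)\zeta_0^2=N^2(v_1^2-\beta^2v_0^2),\qquad(1-\beta^2)\zeta_1^2=N^2(v_0^2-\beta^2v_1^2).$$

The product of the two brackets on the right equals $(1-\beta^2)^2v_0^2v_1^2-\beta^2(v_0^2-v_1^2)^2$. Hence $|\zeta_0\zeta_1|\le N^2v_0v_1$, and so $(\zeta_0-\zeta_1)^2\ge N^2(v_0-v_1)^2$. Thus (4.5) holds with $\ell=1/N$.

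We now define $S$. For large $R$ and small $\eta>0$, put

$$\sigma_i=\frac{\zeta_i^2-v_i^2-\rho}{2R},\qquad P_i=[R-1,R+1]\times[\zeta_i-\eta,\zeta_i+\eta].$$

Let $S0=0$, and let $S(t,\zeta)=(t+\sigma_i,v_i)$ on $P_i$. This is consistent: rectangles with different $\zeta_i$ are disjoint, while $\zeta_i=\zeta_j$ implies $v_i=v_j$ and $\sigma_i=\sigma_j$.

Clearly $S$ is nonexpansive on each rectangle. For $y\in P_i$ and $y'\in P_j$ with $\zeta_i\neq\zeta_j$, we have uniformly

$$\|Sy\|^2-\|y\|^2=-\rho+O(\eta+R^{-1}),$$

$$\|Sy-Sy'\|^2-\|y-y'\|^2=(v_i-v_j)^2-(\zeta_i-\zeta_j)^2+O(\eta+R^{-1}).$$

By (4.5), we can fix $R$ and $\eta$ so that these quantities are negative. Since $\sigma_i$ sums to zero over a period, we can also arrange that $\pi_n=\lambda\sum_{k<n}\sigma_k$ satisfies $|\pi_n|\le1/2$ for all $n$. Now $S$ is nonexpansive on $\{0\}\cup\bigcup_iP_i$. By Kirszbraun's theorem [8], it extends to a nonexpansive mapping of $\mathbb R^2$.

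Take $u=(R,0)$, $x_0=(R,z_0)$, and $\bar\alpha\in(0,1]$ with $\bar\alpha\max_i|\zeta_i|\le\eta$. We claim that

$$x_n=(R+\pi_n+\varepsilon_n,\ z_n)\quad\text{with}\quad|\varepsilon_n|\le1/2 .$$

This holds for $n=0$. If it holds for $n$, then

$$y_n=\big(R+(1-\alpha_n)(\pi_n+\varepsilon_n),\ (1-\alpha_n)\zeta_n\big)\in P_n .$$

The claim for $n+1$ follows, with $\varepsilon_{n+1}=(1-\lambda\alpha_n)\varepsilon_n-\lambda\alpha_n\pi_n$.

Thus the second coordinate of $x_n$ is a nonzero periodic sequence, whereas $0\in\Omega\subset\mathbb R\times\{0\}$. □

**Remark 4.4.** Even for nonexpansive $S$, Theorem 4.3 shows that the constant $2\kappa$ in Corollary 3.3(a) is best possible, and so is the bound (3.7) for $m=2$. We have not determined the exact range of steps for nonexpansive $S$ with an arbitrary period and a fixed $\beta$.

**Remark 4.5.** The boundary case $N=1$ is not covered by Theorems 3.1 and 4.1. Convergence to a solution can fail there. For $r_n\equiv2\kappa$, $A=I/\kappa$, $B=0$ and $S=-I$, one has $\Omega=\{0\}$, but $x_n\to-u$ under condition (i). Steps tending to zero also belong to this case; see [11] for results on such steps in a related scheme, and [9] for Halpern-type forward-backward methods in Banach spaces.

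## References

[1] J. M. Altschuler and P. A. Parrilo, *Stepsize hedging: an alternative mechanism for accelerating gradient descent*, arXiv:2605.31386 (2026).

[2] S. Bartz, M. N. Dao and H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. **82** (2022), 351–373.

[3] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, Proc. Conference on Learning Theory, 2025.

[4] J. García-Falset, E. Llorens-Fuster, G. Marino and A. Rugiano, *On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces*, Math. Model. Anal. **21** (2016), 63–82.

[5] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. **31** (2021), 2199–2226.

[6] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

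[7] B. Grimmer, *Provably faster gradient descent via long steps*, SIAM J. Optim. **34** (2024), 2588–2608.

[8] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[9] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal. (2012), Article ID 109236.

[10] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[11] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).

[12] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

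[13] F. Wang, *A note on iterative common solution to monotone inclusion and fixed point problems*, J. Nonlinear Convex Anal. **15** (2014), 573–579.

[14] J. C. Willems, *Dissipative dynamical systems. Part I: General theory*, Arch. Rational Mech. Anal. **45** (1972), 321–351.

[15] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc. **66** (2002), 240–256.
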